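# Competitive optimality of the weights in weighted $\ell_1$ optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights that minimize the compression threshold of weighted $\ell_1$ reconstruction are known explicitly. We show that they are also hard to beat on an individual instance. The probability that other weights reconstruct the same source, from the same Gaussian matrix, with $m$ fewer measurements decays exponentially in $m$, uniformly in the system size. We determine the exponent, whose worst value over all densities is set by the golden ratio.

## I. Introduction

A sparse source with $N$ components can be recovered from fewer than $N$ linear measurements. For Gaussian measurements, the number required by $\ell_1$ minimization has a sharp threshold [1], and prior information can lower this threshold through a weighted norm [2], [3].

Tanaka and Raymond [2] used the replica method to optimize the weights when component $i$ is non-zero with a known probability $\rho_i$. Each optimal weight $u_i$ depends on $\rho_i$ alone, and the threshold is a sum $\sum_i\alpha(\rho_i)$. This has since been made rigorous [4]–[6], most sharply through the statistical dimension [7].

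Those results treat one choice of weights at a time. The number of measurements needed on a given instance fluctuates on the scale $\sqrt N$ [7], [8], so they leave room for other weights to win by that much on many instances. Here we let two choices compete on the same source and the same sequence of measurements [9]. How often can the optimal weights lose, and by how much?

The corresponding property of log-optimal portfolios and of source codes is called competitive optimality [10], [11]. There the margin of any competitor has an exponential tail that does not depend on the size of the problem. We prove that weighted $\ell_1$ (w-$\ell_1$) minimization behaves in the same way.

Our tools are Gaussian comparison [12]–[15] and the counting of faces of random projections [1], [16]. We borrow the idea of conditioning on a solution before applying a comparison inequality from work such as [17].

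## II. Problem

### A. Reconstruction on a common instance

Let $A$ be an $N\times N$ matrix of independent standard Gaussians, and let $A_M$ consist of its first $M$ rows. The source $x^0$ is independent of $A$. Each index $i$ belongs to its support $S$ independently with probability $\rho_i$, and the non-zero values are arbitrary. The densities $\rho_i$ lie in a fixed finite set $\mathcal R\subset(0,1)$.

For weights $w\in(0,\infty)^N$, fixed independently of $A$ and $x^0$, let $T(w)$ be the least $M$ for which $x^0$ is the unique solution of
$$\min_x\sum_i w_i|x_i|\qquad\text{subject to}\qquad A_Mx=A_Mx^0 .$$

Let $g$ be standard Gaussian, with density $\phi$ and tail function $\mathcal Q$. To a component of density $\rho$ and scalar weight $w\ge0$ we attach the loss
$$\ell(w)=\begin{cases}(g-w)^2&\text{if the component is in }S,\\ (|g|-w)_+^2&\text{otherwise.}\end{cases}$$
Its mean is minimized at the solution $u=u(\rho)>0$ of
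$$\rho u=2(1-\rho)\,[\phi(u)-u\mathcal Q(u)],\tag{1}$$
and the minimum is $\alpha(\rho)=\rho+2(1-\rho)\mathcal Q(u)<1$. These are the weight and the threshold curve of [2]. We also write $u$ for the vector $(u(\rho_i))_i$, and put $M_c=\sum_i\alpha(\rho_i)$.

Evaluating both losses on the same randomness, define
$$Z(s,w)=\mathbb E\,e^{\frac s2(\ell(u)-\ell(w))},\qquad s(\rho)=\max\{s\ge0: Z(s,w)\le1\text{ for all }w\ge0\},$$
and let $s_*=\min_{\rho\in\mathcal R}s(\rho)$. By Jensen's inequality, the admissible $s$ form an interval.

We establish the following.

1. For each $s<s_*$, $\ \mathbb P\{T(w)\le T(u)-m\}\le C(1+s)^{-m/2}$ for all $N$, $m$ and $w$.
2. The value $s_*$ cannot be improved.
3. For every density, $\frac{1+\sqrt5}2\le1+s(\rho)<2$, and the lower bound is approached as $\rho\to0$.

## III. Analysis for w-$\ell_1$ minimization

### A. Overview

We first prove the bound in item 1 with an extra power of $N$. That suffices unless $m$ is $O(\log N)$ and $w$ is close to a multiple of $u$. In the remaining case we condition on the geometry at the threshold $T(u)$.

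Changing the signs of columns, assume $x^0\ge0$. If $S=\emptyset$ all thresholds vanish, so assume $S\ne\emptyset$. Put
$$K(w)=\prod_{i\in S}\{w_i\}\times\prod_{i\notin S}[-w_i,w_i],\qquad H_w(p)=\sum_{i\in S}w_ip_i+\sum_{i\notin S}w_i|p_i| .$$
Let $C_w$ be the cone generated by $K(w)$. Its polar is $C_w^\circ=\{p:H_w(p)\le0\}$.

Almost surely, $T(w)\le M$ if and only if there is a *certificate* $\mu\in\mathbb R^M$ with $A_M^{\mathsf T}\mu\in K(w)$. Necessity is linear programming duality. Conversely, a certificate confines every minimizer to its tight constraints. By general position there are at most $M$ of these, and their columns are independent. We regard $\mathbb R^M$ as the span of the first $M$ coordinates of any larger space.

For a standard Gaussian vector $g$ independent of $S$, let
$$L(w)=\operatorname{dist}^2(g,K(w))=\sum_i\ell_i(w_i).$$
We write $|\cdot|$ for the Euclidean norm and $\Pi$ for projection. Three published facts will be used.

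**(G)** [12], [15]. Let $\mathcal X,\mathcal P$ be compact, $\psi$ continuous, and $G,g',h$ independent standard Gaussian arrays. Put
$$\Phi=\min_{\mu\in\mathcal X}\max_{p\in\mathcal P}\ \langle p,G^{\mathsf T}\mu\rangle+\psi(\mu,p),\qquad
\Psi=\min_{\mu\in\mathcal X}\max_{p\in\mathcal P}\ |\mu|\langle g',p\rangle+|p|\langle h,\mu\rangle+\psi(\mu,p).$$
Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\Psi\le c)$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P(\Phi>c)\le2\,\mathbb P(\Psi\ge c)$.

**(K)** [7, Thm. 7.1]. Let $\Gamma$ be a closed convex cone with statistical dimension $\delta=\mathbb E|\Pi_\Gamma h|^2$. Put $\epsilon(x)=4\exp\{-x^2/(8(\delta+x))\}$ for $x\ge0$. A uniformly random subspace of codimension $j$ meets $\Gamma\setminus\{0\}$ with probability at most $\epsilon(x)$ if $j\ge\delta+x$, and at least $1-\epsilon(x)$ if $j\le\delta-x$.

**(W)** [18]. A standard Gaussian $p\times q$ matrix with $p\ge q$ has a uniformly distributed column span. Given the span, its $q\times q$ matrix in an orthonormal basis of the span has the Gaussian density weighted by $|\det|^{p-q}$.

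Constants $c,C>0$ may depend on $\mathcal R$ and on the fixed exponents, but never on $N$, $m$ or $w$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$. The symbol $\tilde O$ hides powers of $\log N$, and estimates containing it hold outside a negligible event.

For example, $\delta(C_u^\circ)\le\mathbb E[L(u)\mid S]\le M_c+\tilde O(\sqrt N)$. By (K), outside a negligible event,
$$T(u)<M_c+N^{2/3}.\tag{2}$$

### B. Exponential moments of the loss

**Lemma 1.** *Let $s_0=(\sqrt5-1)/2$. Then $s_0\le s(\rho)<1$, and $s(\rho)\to s_0$ as $\rho\to0$.*

*Proof.* Integrating over $g$ on the support gives
$$Z(s,w)=\rho\,e^{\frac{s^2}2(u-w)^2+\frac s2(u^2-w^2)}+(1-\rho)\,\mathbb E\,e^{\frac s2[(|g|-u)_+^2-(|g|-w)_+^2]}.\tag{3}$$

Take $s=1$ first. Define
$$f(y)=(1-\rho)\phi(y)e^{(|y|-u)_+^2/2},\qquad \bar f(y)=(1-\rho)\phi(u)e^{-u(|y|-u)},\qquad k_w(y)=1-e^{-(|y|-w)_+^2/2}.$$
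By (1), $\int f=1$; this is Huber's least favorable density [19]. We have $f=\bar f$ for $|y|\ge u$ and $f<\bar f$ for $|y|<u$.

Since $\int\bar fk_u=\int fk_u=\rho$, a translation gives $\int\bar fk_w=\rho e^{u(u-w)}$. Hence
$$Z(1,w)=1+\int(\bar f-f)k_w .\tag{4}$$
This exceeds $1$ for $w<u$, so $s(\rho)<1$. It equals $1$ for $w\ge u$, so for those weights $Z(s_0,w)\le1$ by Jensen's inequality.

Now take $s=s_0$, so that $s^2+s=1$, and let $d=u-w\in[0,u]$. Since $w+sd\le u$ and $d^2\le u^2-w^2$, the $w$-derivative of the first term of (3) is at least $-s\rho u\,e^{(u^2-w^2)/2}$. The derivative of the second term is
$$2s(1-\rho)\int_0^\infty y\,\phi(w+y)\,e^{\frac s2[(y-d)_+^2-y^2]}dy\ \ge\ 2s(1-\rho)\phi(w)\int_0^\infty y\,e^{-uy-y^2/2}dy .$$
Here we used $y^2-(y-d)_+^2\le2dy$ and $w+sd\le u$. By (1), the right side equals $s\rho u\,e^{(u^2-w^2)/2}$. Thus $Z(s_0,\cdot)$ is nondecreasing on $[0,u]$, and $Z(s_0,u)=1$.

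Finally, as $\rho\to0$, (1) gives $u\to\infty$ and $\log\rho\sim-u^2/2$. So $Z(s,0)\ge\rho e^{(s^2+s)u^2/2}\to\infty$ for each $s>s_0$. ∎

Put $D(w)=\sum_i\min\{(w_i-u_i)^2,1\}$.

**Lemma 2.** *For $0<s<s_*$ and $w\in[0,\infty)^N$, $\ \mathbb E\,e^{\frac s2(L(u)-L(w))}\le e^{-cD(w)}$.*

*Proof.* By independence it suffices to treat one component. Let $x=\frac{s_*}2(\ell(u)-\ell(w))$ and $a=s/s_*$. Since $\mathbb Ee^x\le1$,
$$1-Z(s,w)\ge\mathbb E[1-a+ae^x-e^{ax}]\ge c\,\mathbb E\min\{x^2,1\}.$$
On the support, $\ell(u)-\ell(w)=(u-w)(u+w-2g)$. The last factor has modulus at least $1$ with probability at least $1/2$. ∎

### C. A two-sided comparison

**Lemma 3.** *For $0<s<s_*$ and $D_*=\inf_{t>0}D(tw)$,*
$$\mathbb P\{T(w)\le T(u)-m\}\le CN^5e^{-cD_*}(1+s)^{-m/2}+Ce^{-N}.$$

*Proof.* Condition on $S$, and fix $M\ge1$ and $M'=M+m-1<N$. For unit vectors $\mu,p$, and an independent standard Gaussian $\gamma$, consider
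$$X_{\mu p}=\langle\mu,Ap\rangle+\gamma,\qquad Y_{\mu p}=\langle h,\mu\rangle+\langle g,p\rangle .$$
Their covariances differ by $(1-\langle\mu,\mu'\rangle)(1-\langle p,p'\rangle)\ge0$. With all extrema over unit vectors, define
$$F_1(X)=\min_{\mu\in\mathbb R^M}\max_{p\in C_w^\circ}X_{\mu p},\qquad F_2(X)=\max_{p\in C_u^\circ}\min_{\mu\in\mathbb R^{M'}}X_{\mu p}.$$
We claim that, for every $\theta$,
$$\mathbb P\{F_1(X)<\theta,\ F_2(X)>-\theta\}\le\mathbb P\{F_1(Y)\le\theta,\ F_2(Y)\ge-\theta\}.\tag{5}$$

Replace the four index sets by finite nets, and let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing. Treating the two arrays as separate arguments, put
$$f_1=1-\prod_\mu\Big(1-\prod_p\chi(x_{\mu p})\Big),\qquad f_2=1-\prod_p\Big(1-\prod_\mu\chi(-x'_{\mu p})\Big).$$
The covariance difference vanishes for two arguments of $f_1$ with the same $\mu$, and for two arguments of $f_2$ with the same $p$. For every other pair of arguments, the mixed derivative of $f_1f_2$ is nonpositive. Within one factor this follows from the product form. Across factors it holds because $f_1$ decreases and $f_2$ increases.

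The Gaussian interpolation formula [13] therefore gives $\mathbb Ef_1f_2(X)\le\mathbb Ef_1f_2(Y)$. Letting $\chi$ approach a step at $\theta$ and refining the nets proves (5).

If $T(w)\le M$, a certificate gives $F_1(X)\le\gamma$. If $T(u)>M'$, separation gives a unit $p\in C_u^\circ$ with $A_{M'}p=0$, so $F_2(X)\ge\gamma$. Take $\theta=N^{-1/2}$, for which $\mathbb P(|\gamma|<\theta)\ge\theta/3$. Writing $h_M$ for the first $M$ entries of $h$, we obtain
$$\mathbb P\{T(w)\le M,\ T(u)>M'\}\le3\sqrt N\ \mathbb P\{\operatorname{dist}(g,C_w)\le|h_M|+\theta,\ \operatorname{dist}(g,C_u)\ge|h_{M'}|-\theta\}.$$

Outside an event of probability $Ce^{-2N}$, we have $|h|^2\le9N$ and $\max_i|g_i|\le N$. Round each entry of $tw$ down to a multiple of $1/N$ and cap it at $N$. By monotonicity in $t$, this produces at most $2N^3$ vectors $\hat w$. For large $N$ each has $D(\hat w)\ge D_*-2$, and one of them has $\sqrt{L(\hat w)}\le\operatorname{dist}(g,C_w)+\theta$.

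The event on the right thus forces, for some $\hat w$,
$$L(u)-L(\hat w)\ge|h_{M'}|^2-|h_M|^2-22 .$$
The difference $|h_{M'}|^2-|h_M|^2$ is an independent $\chi^2_{m-1}$ variable, and $\mathbb Ee^{-s\chi_j^2/2}=(1+s)^{-j/2}$. Average over $S$, apply Markov's inequality and Lemma 2, and sum over $\hat w$ and $M$. ∎

### D. Localization of certificates

**Lemma 4.** *Let $J$ be a fixed index set with $|J|\le n=o(N)$. Put $M^+=\lceil M_c+N^{2/3}+n\rceil$ and $\varepsilon_N=(n/N)^{1/4}+N^{-1/8}$. Outside a negligible event, every point of*
$$\Lambda^+=\{\mu\in\mathbb R^{M^+}:\operatorname{dist}\big((A_{M^+}^{\mathsf T}\mu)_{J^c},K(u)_{J^c}\big)\le\log N\}$$
*has norm within $2\varepsilon_N$ of $1$, and $\Lambda^+$ has diameter $O(\sqrt{\varepsilon_N})$.*

*Proof.* Outside a negligible event, $\|A\|\le3\sqrt N$ and all points of $K(u)_{J^c}$ have norm at least $c\sqrt N$. Then $1/|\mu|\le C$ on $\Lambda^+$.

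Let $U_-$ and $U_+$ be the unions of $tK(u)_{J^c}$ over $t\in[0,1-\varepsilon_N]$ and $t\in[1+\varepsilon_N,C]$ respectively. Both are compact and convex.

The function $t\mapsto\sum_{i\notin J}\ell_i(tu_i)$ is convex. Its mean is minimized at $t=1$, has second derivative at least $cN$, and is at least $M_c-n$. Bernstein's inequality at $t=1$ and $t=1\pm\varepsilon_N$, followed by convexity, gives
$$\operatorname{dist}^2(g,U_\pm)\ge M_c-n+c\varepsilon_N^2N .$$

Apply (G) with $\mu$ on the unit sphere, $p$ in the unit ball, and $-\psi$ the support function of $U_\pm$. Then
$$\Psi\ge\operatorname{dist}(g,U_\pm)-|h|\ge cN^{1/4}.$$
So no unit vector is mapped within $C\log N$ of $U_\pm$, which proves the bound on norms. Since $\Lambda^+$ is convex, the bound on its diameter follows from the parallelogram law. ∎

### E. Conditioning at the threshold

In this subsection and the next we fix $C_0$, take $N$ large, and assume
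$$1\le m\le C_0\log N,\qquad D(w)\le C_0\log N.\tag{6}$$
The set $J=\{i:|w_i-u_i|>\min(1,u_i)/2\}$ then has size $O(\log N)$. Put $\tilde w_i=\min(w_i,\log^2N)$, so that $|\tilde w-u|=\tilde O(1)$.

Let $\mathcal B$ be the event that $\tilde w_i=w_i$ for all $i\in S$. The event $\{T(w)\le T(u)-m\}\setminus\mathcal B$ is negligible. To see this, repeat the proof of Lemma 3 on the event $i\in S$, for each $i$ with $w_i>\log^2N$. A scale $t\le1/2$ has $D(\hat w)\ge cN$. For $t>1/2$, the $i$th factor in the exponential moment is the first term of (3), which is at most $e^{-c\log^4N}$ because $s<1$.

Let $v=\Pi_{C_u}g\in K(tu)$ and $z=g-v$, and define the active set $I=S\cup\{i:|g_i|>tu_i\}$. Define $\tilde t,\tilde z,\tilde I$ in the same way from $\tilde w$, and put $\xi=\tilde z-z$. Then
$$t,\tilde t=1+\tilde O(N^{-1/2}),\qquad|\xi|=\tilde O(1),\qquad|I|,|\tilde I|=M_c+\tilde O(\sqrt N).\tag{7}$$

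Indeed, $L(tu)$ and $L(t\tilde w)$ have curvature at least $cN$ in $t$. The derivative of the first at $t=1$ is centered, by (1), and hence is $\tilde O(\sqrt N)$. The derivative of the second differs from it by $\tilde O(\sum_i|\tilde w_i-u_i|)=\tilde O(\sqrt N)$. This bounds the scales. Next, $|\xi|\le|\tilde t\tilde w-tu|$. The counts follow from Bernstein's inequality at the extreme values of the scales.

Set
$$r=CN^{-1/16},\qquad\eta=N^{-1/32},\qquad\tau=1+\eta .$$
Let $g'$ be a standard Gaussian vector and let $X\sim\chi^2_{m+1}$, independent of each other and of $(S,g)$.

**Lemma 5.** *Up to a negligible term, $\mathbb P\{T(w)\le T(u)-m,\ \mathcal B\}$ is at most $8$ times the probability that $\mathcal B$ holds and that, for some $\sigma\in[0,r]$ and all $p\in C_w^\circ$,*
$$2\langle p,g+\eta z+\sigma g'\rangle-|p|^2\le\tau^2|z|^2+2\tau\sigma\langle z,g'\rangle+\sigma^2M_c-X+\tilde O(\sigma^2\sqrt N)+o(1).\tag{8}$$

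*Proof. Step 1: a touching face.* Condition on $S$. Let $F$ be a non-zero face of $C_u$, with span $V$, codimension $k$ and normal cone $N_F\subset V^\perp$. In treating $F$, write $A$ for $A_{k+1}$.

Almost surely there is a unit vector $\lambda$ with $v:=A^{\mathsf T}\lambda\in V$, and a unit vector $\hat z\in V^\perp$ with $A_{k-1}\hat z=0$. Each is unique up to sign, and we choose the signs at random. Call $F$ *touching* if $v$ is in the relative interior of $F$ and $\hat z\in N_F$.

If $T(u)=k<N$, then some face of codimension $k$ is touching for one of the four sign choices. To see this, note that the pointed cone $\Gamma=\{\mu\in\mathbb R^{k+1}:A^{\mathsf T}\mu\in C_u\}$ is non-zero and meets $\mathbb R^{k-1}$ only at $0$. Its projection on the last two coordinates is therefore pointed and non-zero. Hence some $\nu\ne0$, supported on those two coordinates, lies in $\Gamma^\circ$ and is orthogonal to an extreme ray $\lambda$ of $\Gamma$.

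By Farkas' lemma, $\nu=Az'$ with $z'\in C_u^\circ$. This $z'$ is normal to the face containing $A^{\mathsf T}\lambda$ in its relative interior, and $A_{k-1}z'=0$. Since $\lambda$ is extreme, general position forces that face to have codimension $k$.

Let $\mathcal E$ be the event of Lemma 4, with $n=|J|$. By (2), up to a negligible term, the probability to be bounded is at most
$$4\sum_{F:\ m<k<M^+}\mathbb P\{F\text{ touching},\ T(w)\le k-m,\ \mathcal B,\ \mathcal E\}.\tag{9}$$

*Step 2: the conditional law.* Fix $F$, and let $A'$ and $A''$ be the restrictions of $A$ to $V^\perp$ and $V$. The vector $\lambda$ spans $\ker A'^{\mathsf T}$. By (W) it is uniform, and given $\lambda$, $A'$ is a square Gaussian matrix weighted by $|\det|$.

Let $\nu$ be a unit vector in the last two coordinates orthogonal to $\lambda$, and let $E=\{\lambda,\nu\}^\perp$. Since $A'\hat z$ is parallel to $\nu$, the $k-1$ rows indexed by $E$ annihilate $\hat z$. The determinant is, in modulus, $|\langle\nu,A'\hat z\rangle|$ times the volume spanned by these rows. Integrate out the row $\nu$ and apply (W) again. It follows that $\hat z$ is uniform, and that the rows indexed by $E$ form a square matrix on $V^\perp\cap\hat z^\perp$, Gaussian and weighted by $\det^2$.

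As $A''$ is independent of $A'$, the vector $v$ is standard Gaussian in $V$. The rows of $A''$ indexed by $E$ are standard Gaussian and independent of $v$.

Now read (W) backwards with $p-q=2$. Let $G^{\mathsf T}:\mathbb R^{k+1}\to\hat z^\perp$ be standard Gaussian. Let $\tilde E$ be the column span of the block of $G$ on $V^\perp\cap\hat z^\perp$; it is a uniform subspace of codimension $2$. Given $(\lambda,v,\hat z)$, the map $A^{\mathsf T}|_E$ has the law of $G^{\mathsf T}|_{\tilde E}$. The isometry identifying $E$ with $\tilde E$ may be any function of $(\lambda,\tilde E)$.

Multiply $\hat z$ by an independent $\chi_k$ variable to obtain $z$. Then $g=v+z$ is standard Gaussian, and touching means $g\in F+N_F$. These sets tile $\mathbb R^N$ up to null sets. Summing over $F$ therefore amounts to taking an expectation over $g$, with $v=\Pi_{C_u}g$ and $k=|I|-1$.

*Step 3: comparison.* Suppose $\mu\in\mathbb R^{k-m}$ is a certificate for $w$. By (6), both $\mu$ and a positive multiple of $\lambda$ lie in $\Lambda^+$. On $\mathcal E$ we can thus rescale $\mu$ to the form $\lambda+\mu'$, with $\mu'\in E$ and $|\mu'|\le r$.

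Let $\lambda'$ be the part of $\lambda$ in its last $m+1$ coordinates. Its projection on $E$ is $\lambda'-|\lambda'|^2\lambda$; call the direction of this projection $f$. The relation $\langle\mu,\lambda'\rangle=0$ becomes
$$\langle\mu',f\rangle=-\beta,\qquad\beta^2=\frac{|\lambda'|^2}{1-|\lambda'|^2}=\frac X{\chi^2_{k-m}},$$
with independent numerator and denominator.

Identify $f$ with the direction of $\Pi_{\tilde E}e_1$. Outside a negligible event, $|\Pi_{\tilde E}e_1|\ge1-N^{-1/2}$. Dropping the constraint $\mu'\in\tilde E$, we conclude that $v+G^{\mathsf T}\mu'\in C_w$ for some $\mu'\in\mathbb R^{k+1}$ with
$$|\mu'|\le r,\qquad|\mu_1'|\ge\beta_-:=(1-N^{-1/2})\beta .$$

Let $P$ be the projection on $\hat z^\perp$. Apply (G) to this set of $\mu'$, with $\mathcal P$ the unit ball of the cone $PC_w^\circ$, and $\psi(\mu',q)=\langle q,v\rangle$. At the cost of a factor $2$, there is such a $\mu'$, of norm $\sigma$, for which
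$$\langle q,v+\sigma g'\rangle\le\varrho|q|\quad\text{for all }q\in PC_w^\circ,\qquad\varrho=\langle-h,\mu'\rangle_+ .$$
Here $\varrho\le|h|\sqrt{\sigma^2-\beta_-^2}+\sigma|h_1|$. By (7), and since $X=\tilde O(1)$,
$$\varrho^2\le\sigma^2M_c-X+\tilde O(\sigma^2\sqrt N)+o(1).$$

For $q=Pp$ we have $2\langle q,v+\sigma g'\rangle-|q|^2\le\varrho^2$. With $a=\langle p-\sigma g',\hat z\rangle$, the left side equals
$$2\langle p,v+\sigma g'\rangle-|p|^2+a^2-\sigma^2\langle g',\hat z\rangle^2 .$$
Inserting $a^2\ge2\tau|z|a-\tau^2|z|^2$ and $v+\tau z=g+\eta z$ gives (8). ∎

### F. Removal of the auxiliary field

**Lemma 6.** *Outside a negligible event, if $\mathcal B$ holds and (8) holds for some $\sigma\in[0,r]$ and all $p\in C_w^\circ$, then*
$$X\le\tau\Delta+o(1),\qquad\Delta=|z|^2-|\tilde z|^2 .$$

*Proof.* We construct one test vector $p$. Put
$$y=g+\eta\tilde z+\sigma g',\qquad p^0=y-\Pi_{K(\tilde t\tilde w)}y,\qquad a_i=\tilde t\tilde w_i,\qquad x_i=\sigma g_i'\operatorname{sgn}g_i .$$
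We may assume $|g_i|,|g_i'|\le\log N$ for all $i$.

Call $i\notin S$ *marginal* if $\big||g_i|-a_i\big|\le|x_i|$. Then
$$p^0=\tau\tilde z+\sigma g'_{\tilde I}+\zeta,$$
where $\zeta$ is supported on the marginal indices and $|\zeta_i|\le|x_i|$. Moreover,
$$|p^0|^2\ge|\tau\tilde z+\sigma g'_{\tilde I}|^2+\sum_{i\notin S}e_i,\qquad
e_i=\begin{cases}(|g_i|-a_i+x_i)_+^2&\text{if }|g_i|\le a_i,\\-\big(\tau(|g_i|-a_i)+x_i\big)_-^2&\text{if }|g_i|>a_i.\end{cases}$$

For the moment treat $(\tilde t,\sigma)$ as fixed, with $\tilde t\in[1/2,2]$, and condition on $S$ and $g'$. Each index is marginal with probability $\tilde O(\sigma)$. Also $|e_i|\le x_i^2$, and $e_i=0$ unless $i$ is marginal.

For $i\notin S\cup J$, the number $a_i$ lies in a fixed compact subset of $(0,\infty)$. The density $\phi$ is at least $\phi(a_i)$ on $[0,a_i]$ and at most $\phi(a_i)$ beyond. Averaging over the sign and the size of $g_i$ therefore gives
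$$\mathbb Ee_i\ge\tfrac13\phi(a_i)|x_i|^3(1-1/\tau).$$
By Bernstein's inequality, there are $\tilde O(N\sigma+1)$ marginal indices, and
$$\sum_{i\notin S}e_i\ge c\eta N\sigma^3-\tilde O(\sigma^2\sqrt N)-o(1).\tag{10}$$
A union bound over a grid of mesh $N^{-10}$ makes both statements uniform in $(\tilde t,\sigma)$. Rounding to the grid changes the status of only $\tilde O(1)$ indices, each contributing $\tilde O(\sigma^2)$. In particular,
$$|\zeta|^2=\tilde O(N\sigma^3+\sigma^2).$$

Next condition on $(S,g)$, so that $\tilde I$ and $\xi$ are fixed and $g'$ is Gaussian. By (7),
$$\langle\xi,g'\rangle,\ \langle\xi,g'_{\tilde I}\rangle=\tilde O(1),\qquad|g'_{\tilde I}|^2=M_c+\tilde O(\sqrt N).$$
Optimality of $\tilde t$ gives $H_{\tilde w}(\tilde z)=0$. Up to the marginal indices, $H_{\tilde w}(p^0)$ is thus $\sigma$ times a linear form in $g'$ of variance $O(N)$. Hence
$$H_{\tilde w}(p^0)=\tilde O(\sigma\sqrt N+N\sigma^2).$$

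Take
$$p=p^0-\vartheta\tilde w_S,\qquad\vartheta=H_{\tilde w}(p^0)/|\tilde w_S|^2 .$$
Then $H_{\tilde w}(p)=0$ and $|p-p^0|^2=\tilde O(\sigma^2+N\sigma^4)$. On $\mathcal B$, the vector $p$ vanishes wherever $\tilde w_i\ne w_i$, so $p\in C_w^\circ$.

We have $\langle p,y-p^0\rangle=\tilde tH_{\tilde w}(p)=0$ and $g+\eta z+\sigma g'=y-\eta\xi$. The left side of (8) therefore equals
$$|p^0|^2-|p-p^0|^2-2\eta\langle p,\xi\rangle .$$
In the last term,
$$2\langle p,\xi\rangle=\tau(|\xi|^2-\Delta)+\tilde O\big(\sigma+\sqrt{N\sigma^3}\big).$$
Substituting these estimates and (10) into (8), and using $\tau^2-\eta\tau=\tau$, yields
$$X-\tau\Delta+c\eta N\sigma^3\le\tilde O\big(\sigma^2\sqrt N+N\sigma^4+\eta\sqrt{N\sigma^3}\big)+o(1).$$

Each of the three error terms is at most $\frac c3\eta N\sigma^3+o(1)$. For the first, treat $\sigma\le N^{-2/5}$ and $\sigma>N^{-2/5}$ separately. For the second, use $\sigma\le r=CN^{-1/32}\eta$. For the third, use the inequality of arithmetic and geometric means. ∎

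## IV. Main results

### A. Competitive optimality

**Theorem 1.** *For every $0<s<s_*$ there is a constant $C=C(\mathcal R,s)$ such that, for all $N$, all $m\ge1$ and all $w\in(0,\infty)^N$,*
$$\mathbb P\{T(w)\le T(u)-m\}\le C\,(1+s)^{-m/2}.$$

*Proof.* The event is empty unless $m\le N$, so bounded $N$ can be absorbed in $C$. Choose $s<s'<s_*$. For a large enough $C_0$, Lemma 3 with exponent $s'$ proves the claim whenever $m\ge C_0\log N$ or $D_*\ge C_0\log N$.

Otherwise, rescale $w$ so that (6) holds. Negligible terms are then $O((1+s)^{-m/2})$. By Lemmas 5 and 6, it remains to bound $\mathbb P\{X\le\tau\Delta+1\}$ on the event (7).

Consider the scales $t_j=1+j/\sqrt N$ that lie within $N^{-1/4}$ of $1$. The function $t\mapsto L(t\tilde w)$ is minimized at $\tilde t$ and has curvature at most $2|\tilde w|^2\le CN$. Since also $|z|^2\le L(u)$,
$$\Delta\le\max_j\,[L(u)-L(t_j\tilde w)]+C .$$
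Restricting the sum defining $D$ to $i\notin J$ gives
$$D(t_j\tilde w)\ge\sum_{i\notin J}(t_jw_i-u_i)^2\ge cN(t_j-\bar t)^2,$$
where $\bar t$ minimizes this quadratic in the scale. Markov's inequality and Lemma 2 now bound the probability by
$$C\sum_je^{-cN(t_j-\bar t)^2}\ \mathbb E\,e^{-s'X/(2\tau)}\le C(1+s'/\tau)^{-(m+1)/2}.$$
For large $N$ we have $s'/\tau\ge s$, which proves the theorem. ∎

### B. Consequences

By Lemma 1, the probability in Theorem 1 is at most $C\cdot0.79^m$ whatever the densities; only $C$ depends on them. Thus $\mathbb E(T(u)-T(w))_+$ is bounded uniformly in $N$ and $w$, although $T(u)$ itself fluctuates on the scale $\sqrt N$.

By a union bound, even the best of $n$ fixed weight vectors, selected after the instance is seen, saves only $O(1+\log n)$ measurements in expectation.

## V. A two-valued example

### A. Setting

The exponent is approached by competitors that replace one weight value by another on $O(m)$ components.

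**Theorem 2.** *Suppose that a density $\rho$ with $s(\rho)=s_*$ is carried by a fraction of the components bounded away from zero. If $m\to\infty$ and $m=o(N)$, then*
$$\sup_w\mathbb P\{T(w)\le T(u)-m\}=(1+s_*)^{-m/2+o(m)}.$$

The upper bound is Theorem 1. For the lower bound, fix $s>s_*$ and $\varepsilon\in(0,1)$. By continuity there is a scalar $w_*>0$ with $Z(s,w_*)>1$. The function $Z(\cdot,w_*)$ is log-convex with negative slope at $0$, so it equals $1$ at some $s_1\in(0,s)$, where its slope is positive.

Tilt the law of a component by $e^{s_1(\ell(u)-\ell(w_*))/2}$, and let $\gamma>0$ be the tilted mean of $\ell(u)-\ell(w_*)$. Let $J$ consist of
$$n=\Big\lceil\frac{(1+\varepsilon)m}{(1+s_1)\gamma}\Big\rceil$$
components of density $\rho$. Put $w=w_*$ on $J$ and $w=u$ elsewhere.

### B. The large-system limit

*Proof of the lower bound. Step 1: a rare configuration.* Let $g=(g_J,g_0)\in\mathbb R^{n+m}$ be standard Gaussian, and let $L_J$ be the loss summed over $J$. Tilt the components in $J$ as above, and give the entries of $g_0$ variance $1/(1+s_1)$. The likelihood ratio is
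$$(1+s_1)^{m/2}\exp\Big\{\frac{s_1}2\big(L_J(u)-L_J(w)-|g_0|^2\big)\Big\}.$$
Apply the law of large numbers under the tilted law. It yields $c_1\in(0,1)$, an integer $d$ of order $m$, and an event $\mathcal G$ determined by $(S\cap J,g)$, such that
$$\mathbb P(\mathcal G)\ge(1+s_1)^{-m/2}e^{-\varepsilon m}$$
under the original law, and on $\mathcal G$
$$L_J(w)+|g_0|^2\le(1-c_1)d,\qquad L_J(u)\ge(1+c_1)d,\qquad|g|^2\le Cm.\tag{11}$$

*Step 2: the other columns.* Remove the columns in $J$. For the remaining problem, let $T_0\le T(u)$ be the threshold and $\Lambda_M$ the set of certificates with $M$ rows. Let $\Gamma_M$ be the cone generated by $\Lambda_M$, and $\delta_M$ its statistical dimension.

Use Lemma 4 with $\max(n,d)$ in place of $n$. Call $M\le M^+$ *good* if $\Lambda_M\ne\emptyset$, the conclusion of that lemma holds, and $|\delta_M-d|\le c_1d/2$. We claim that
$$\sum_M\mathbb P\{M\text{ good}\}\ge1-o(1).\tag{12}$$

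Condition on $S$ and on the Gram matrix of the remaining columns of $A_M$. Then $\delta_M$ is fixed and $\Gamma_M$ is uniformly rotated. Also, $M-T_0\ge j$ exactly when $\Gamma_M$ meets $\mathbb R^{M-j}\setminus\{0\}$.

By (K), if $\Gamma_M\ne\{0\}$ then $0\le M-T_0\le2\delta_M+40$ with conditional probability at least $1/2$. Therefore, for every integer $k\ge1$,
$$\sum_M\mathbb P\{\Gamma_M\ne\{0\},\ \delta_M\le k\}\le2(2k+41).$$
If $|\delta_M-d|>c_1d/2$, then (K) bounds the conditional probability of $M-T_0=d$ by $4e^{-c(\delta_M+d)}$. Summing over $M$, the probability that $T_0+d\le M^+$ while $|\delta_{T_0+d}-d|>c_1d/2$ is at most
$$C\sum_{k\ge1}ke^{-c(k+d)}\to0 .$$
With (2) and Lemma 4, this shows that $T_0+d$ is good with probability tending to one, proving (12).

*Step 3: restoring the columns.* Fix $M$. By invariance under rotations of the rows, $\mathbb P\{T(w)\le M-m,\ T(u)>M\}$ equals the probability of the following event. There is no certificate for $u$ in $\mathbb R^M$, while some certificate for $w$ in $\mathbb R^M$ is orthogonal to $m$ additional independent Gaussian columns.

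Condition on the data outside $J$, with $M$ good. There are a unit vector $\mu_0$ and a number $0<r'=o(1)$ such that $|\mu-\mu_0|\le r'$ on $\Lambda_M$. Let $P=I-(1-r')\mu_0\mu_0^{\mathsf T}$. The $n+m$ new columns can be realized as the map
$$\mu\mapsto\sqrt{1-r'^2}\,\langle\mu_0,\mu\rangle g+G^{\mathsf T}P\mu,$$
with $G$ standard Gaussian and independent of $g$. Condition further on $(S\cap J,g)$ in $\mathcal G$.

Let $K$ be either $K(w)_J\times\{0\}^m$ or, using only the first $n$ new columns, $K(u)_J$. Apply (G) to the distance from the image of $\Lambda_M$ to $K$, with $\mathcal X=P\Lambda_M$ and $\mathcal P$ the unit ball. The auxiliary value is
$$\Psi=\min_{\mu\in\Lambda_M}\max_{|p|\le1}\ \langle p,y_\mu\rangle-\max_{q\in K}\langle p,q\rangle+|p|\langle h,P\mu\rangle,$$
where $y_\mu=\sqrt{1-r'^2}\langle\mu_0,\mu\rangle g+|P\mu|g'$.

Since $|P\mu|\le2r'$, we have $\sup_\mu|y_\mu-g|=o(\sqrt m)$ in probability. The norms on $\Lambda_M$ tend to one, and $|\Pi_{\Gamma_M}h|$ has variance at most one. So, in probability,
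$$\min_{\mu\in\Lambda_M}\langle h,P\mu\rangle=-\sqrt{\delta_M}+o(\sqrt m).$$

By (11), with conditional probability tending to one, $\Psi=0$ for the first choice of $K$ and $\Psi>1$ for the second. The two halves of (G) transfer these conclusions to the original problem. Uniformly in $M$, we obtain
$$\mathbb P\{T(w)\le M-m,\ T(u)>M\}\ge(1-o(1))\,\mathbb P(\mathcal G)\,\mathbb P\{M\text{ good}\}.$$

Summing over $M$ and using (12) gives
$$\mathbb E\big(T(u)-T(w)-m\big)_+\ge(1-o(1))\,\mathbb P(\mathcal G).$$
By Theorem 1, for a large constant $C_1$, the event $T(u)-T(w)>C_1m$ contributes only $o(\mathbb P(\mathcal G))$ to this expectation. Hence
$$\mathbb P\{T(w)\le T(u)-m\}\ge\frac{\mathbb P(\mathcal G)}{2C_1m}.$$
Since $s_1<s$, letting $\varepsilon\downarrow0$ and $s\downarrow s_*$ completes the proof. ∎

By (4), every choice $w_*>u$ has $s_1=1$. The same construction with raised weights therefore wins by $m$ measurements with probability at least $2^{-m/2-o(m)}$, at every density. A suitably lowered weight does strictly better, and as $\rho\to0$ its base approaches the golden ratio.

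## VI. Conclusion

The weights of [2] were derived to optimize a limiting threshold, but their optimality persists down to a bounded number of measurements on a single instance. The chance that a competitor wins by $m$ measurements decays geometrically, and the exact rate is given by a one-component calculation.

The rate has been identified for $m=o(N)$. For $m$ proportional to $N$, Theorem 1 remains valid but is not claimed to be sharp. The proofs use Gaussian measurements, and they do not cover weights computed from the observations, as in [20].
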